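# Degree Planning under a Fixed Credit System: A Dichotomy and Approximation Bounds for Conjunctive, Mandatory Curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

Turaev, John and Awad proved that time to degree is strongly NP-hard when credits and per-term capacity are part of the input, and they left open the case in which both are fixed. We classify this case, for conjunctive, mandatory curricula, for every credit set $W$ and capacity $\kappa$. Let $a$ be the smallest credit and $b$ the largest credit that can share a term. Time to degree is polynomial if $\lfloor\kappa/a\rfloor=\lfloor\kappa/b\rfloor$ or if no two courses fit in a term, which follows from recent algorithms for unit jobs. In every other system we prove it NP-complete, even on disjoint prerequisite chains. For these hard systems we give a polynomial-time algorithm with ratio $1+(b-1)/\max\{\kappa-b+1,b\}$. Unless SAT has randomized subexponential algorithms, the best polynomial-time ratio in each of them is $1+\Theta(b/\kappa)$, with constants independent of the system. An overload of $b-1$ credits per term lets the algorithm match the optimal number of terms, and if $1\in W$ no smaller overload does so unless $\mathrm P=\mathrm{NP}$. Finally, disjunction and overlapping electives each make time to degree NP-complete in every fixed system.

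## 1 Introduction

A student who plans a degree must distribute courses over terms, respecting both the prerequisites and a ceiling on the credits of each term. Turaev, John and Awad (2026) formalized this task and studied two objectives, the number of terms and the total credit load. Their main result (Theorem 8 of their paper) is a duality. Time to degree is polynomial under unbounded capacity and strongly NP-complete under bounded capacity, whereas load becomes hard through disjunctive prerequisites or overlapping electives.

The hardness of time in that theorem comes from bin packing and needs credits that grow with the instance. An institution, however, uses a few credit values and one ceiling. The same authors point this out and leave the fixed-parameter regime open (their Remark 3). They also report that 88 percent of the prerequisite-bearing courses in their corpus are conjunctive, which makes conjunctive curricula under a fixed ceiling the natural case to settle.

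When all credits are equal, this case is unit-job scheduling on a fixed number of machines, recently shown to be polynomial (OpenAI, 2026; Jansen, 2026). For unequal credits, hardness is known in some small systems, and the classical approximation guarantees are about two or more once the capacity is large. We determine which systems are hard and how well each hard system can be approximated.

Write $a$ for the smallest credit and $b$ for the largest credit with $a+b\le\kappa$. Call the system *uniform* if there is no such $b$ or if $\lfloor\kappa/a\rfloor=\lfloor\kappa/b\rfloor$, and *mixed* otherwise. Our results follow. Items (1) to (4) concern conjunctive, mandatory curricula in a fixed system.

1. We prove that time to degree is NP-complete in every mixed system, already on disjoint chains. Uniform systems reduce to unit jobs, so this gives a complete dichotomy.
2. We give a polynomial-time algorithm with ratio $1+(b-1)/\max\{\kappa-b+1,b\}$, which is less than both $2$ and $1+2b/\kappa$. For credits up to four and a ceiling of eighteen, the ratio is $6/5$, against $32/15$ for list scheduling.
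3. We prove that the order $b/\kappa$ of this error is optimal in every mixed system, assuming that SAT has no randomized subexponential algorithms (Hypothesis H in Section 3).
4. We show that an overload of $b-1$ credits per term removes the error entirely. In a mixed system with one-credit courses, doing so with overload $b-2$ is NP-hard.
5. We observe that disjunction and overlapping electives each make time hard in every fixed system. The independence of time from these two features therefore holds at unbounded capacity but fails at fixed finite capacity.

Section 2 discusses earlier work, and Sections 3 and 4 set up the notation and the model. Section 5 solves an ordered partition problem, from which Section 6 derives the planning algorithm. Section 7 proves the lower bounds, Section 8 assembles the classification, and Section 9 concludes.

## 2 Related work

**Formal models of degree planning.** We use the model of Turaev et al. (2026) unchanged. Sunny (2026) develops a richer calculus of degree regulations and studies its preservation properties. Büsing, Draeger and Mathwieser (2025) study the parameterized complexity of unit jobs under Boolean precedence constraints. Our subject is the dependence of complexity on the credit values.

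**Unit jobs on a fixed number of machines.** Coffman and Graham (1972) give an algorithm for two machines. Dolev and Warmuth (1984) and Nederlof, Swennenhuis and Węgrzycki (2025) use exchanges to find time slots that determine the jobs on either side. OpenAI (2026) obtained a polynomial algorithm for three machines, and Jansen (2026) extended it to every fixed number. Section 5 takes its strategy from these last two papers: describe subproblems by short formulas in predecessor sets, successor sets and rank thresholds, and keep the formulas short by reversing direction and by exchanges with a boundary slot. Their theorems concern slots that are antichains. We need slots that stand for several consecutive terms and carry internal constraints, so we prove a more general statement in full. The unit-job case itself is their result.

**Jobs of unequal size.** Our problem is also known as bin packing with precedence constraints, or as scheduling unit-time multiprocessor tasks. Lloyd (1981) showed that capacity two is polynomial and capacity three is NP-hard, and he bounded list scheduling by $(2\kappa-b)/(\kappa-b+1)$ for sizes at most $b$. Błażewicz and Liu (1996) proved hardness for chains at capacity three. Błażewicz, Lenstra and Rinnooy Kan (1983) did so for two machines with one unit resource, which amounts to credits $\{2,3\}$ and capacity five. Theorem 3 carries their encoding of 3-Partition to every mixed system. For unrestricted capacity, the classical guarantees are the asymptotic ratio $2.7$ (Garey, Graham, Johnson and Yao, 1976) and the absolute ratio $3$ (Augustine, Banerjee and Irani, 2009). A recent preprint (arXiv:2612.48269) uses bounded descriptions for moldable jobs, whose size the scheduler chooses. We know of no earlier ratio for our problem that tends to one as $b/\kappa$ tends to zero.

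**Rounding and hardness techniques.** Treating loosely constrained jobs by volume alone recalls the top jobs of Levey and Rothvoss (2016). Rounding at the price of one extra job per container follows Lenstra, Shmoys and Tardos (1990). Our reductions use a rigid background of jobs, as in Ullman (1975), and schedule vertices before edges, as in Lenstra and Rinnooy Kan (1978). The gap comes from the PCP of Khot (2006), which Ambühl, Mastrolilli and Svensson (2007) applied to a different scheduling problem. What we add is one construction that yields a gap of order $b/\kappa$ in all mixed systems.

## 3 Preliminaries: orders and reference problems

### 3.1 Partial orders

Let $(X,\prec)$ be a finite strict partial order. Predecessors and successors need not be immediate. For $S\subseteq X$, let ${\uparrow}S$ consist of $S$ and all successors of its elements, and let ${\downarrow}S$ consist of $S$ and all predecessors of its elements. Put
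$$S^+={\uparrow}S\setminus S,\qquad S^-={\downarrow}S\setminus S .$$
A set is an *up-set* if it is closed under successors, and a *down-set* if it is closed under predecessors. We write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$.

### 3.2 Reference problems

**Proposition 1 (3-Partition; Garey and Johnson, 1979).** *Given positive integers $D,s_1,\dots,s_{3g}$ in unary, with $D/4<s_i<D/2$ and $\sum_i s_i=gD$, it is NP-complete to decide whether the $s_i$ can be split into $g$ groups of sum $D$.*

**Proposition 2 (Three-step scheduling; Lenstra and Rinnooy Kan, 1978).** *Given unit jobs, an acyclic set of precedence arcs and a number $c$ of machines, it is NP-complete to decide whether the jobs can be completed in three steps.*

**Proposition 3 (Quasi-random PCP; Khot, 2006).** *For every $\varepsilon>0$ there are an integer $d$, rationals $0<\beta'<\beta<1$, and a bounded-error randomized reduction with the following property. In time $2^{O(\nu^\varepsilon)}$ it maps a SAT instance of size $\nu$ to a hypergraph with an even number $N$ of vertices and $E\ge1$ hyperedges, possibly repeated and each of size at most $d$, such that:*

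- *if the instance is satisfiable, some set of $N/2$ vertices contains at least $\beta E$ hyperedges;*
- *otherwise, every set of $N/2$ vertices contains at most $\beta'E$ hyperedges.*

The vertices are the bits of Khot's proof, and the hyperedges are the query sets of his verifier. The constants $\beta$ and $\beta'$ are close to $2^{-(d-1)}$ and $2^{-d}$, respectively. Proposition 3 and the following assumption enter only through Theorem 5.

**Hypothesis H.** For some $\varepsilon>0$, SAT has no bounded-error randomized algorithm with running time $2^{O(\nu^\varepsilon)}$.

## 4 The model

**Definition 1 (Curricula and plans; Turaev et al., 2026).** A *curriculum* $C$ has a set $V$ of $n$ courses, positive integer credits $w(v)$, and a capacity $\kappa$. Each course has a monotone CNF prerequisite, and the dependencies are acyclic. Each *requirement group* asks for a given number of credits from a given set of courses.

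A *plan* is a sequence of disjoint sets of courses, called *terms*, such that each term has at most $\kappa$ credits, the prerequisite of each course taken is satisfied by earlier terms, and all requirements are met. The *time to degree* $\mathrm{ttd}(C)$ is the least length of a plan. The curriculum is *conjunctive* if every clause is a single course, and *mandatory* if its requirements prescribe a set of courses.

A *plan with overload $\delta$* may have up to $\kappa+\delta$ credits in a term. The value $\mathrm{ttd}(C)$ always refers to capacity $\kappa$. We write $w(Y)$ for the total credit of a set $Y$.

**Definition 2 (Credit system).** A *credit system* is a pair $(W,\kappa)$ with $\emptyset\ne W\subseteq[\kappa]$. Put $a=\min W$ and $m=\lfloor\kappa/a\rfloor$. A credit $c\in W$ is *shareable* if $a+c\le\kappa$, and $b$ denotes the largest shareable credit. The system is *uniform* if no credit is shareable or if $\lfloor\kappa/b\rfloor=m$. Otherwise it is *mixed*.

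In a mixed system we have $a<b$, $m\ge2$ and $ma\le\kappa<mb$.

**Problem 1 ($\mathrm{TTD}(W,\kappa)$).** Given an integer $T$ and a conjunctive, mandatory curriculum $C$ with credits in $W$ and capacity $\kappa$, decide whether $\mathrm{ttd}(C)\le T$.

The problem is in NP, since a plan is a certificate. We may discard every course that is neither prescribed nor a direct or indirect prerequisite of a prescribed course. All remaining courses must be taken, and the prerequisites generate a strict order $\prec$ on them. A plan must place $u$ strictly before $v$ whenever $u\prec v$. Subsets of courses carry the induced order.

**Lemma 1 (Unshareable courses separate).** *Let $C^\circ$ be the restriction of $C$ to the courses of shareable credit, and let $\sigma$ be the number of other courses. Any plan for $C^\circ$, with or without overload, extends in polynomial time to one for $C$ by inserting $\sigma$ one-course terms. Moreover, $\mathrm{ttd}(C)=\mathrm{ttd}(C^\circ)+\sigma$.*

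*Proof.* Insert each missing course just after the last original term that contains one of its predecessors, or at the start if there is none. Order the courses inserted at the same place topologically. By transitivity, the successors in $C^\circ$ of an inserted course lie after its insertion point, and the insertion points of comparable courses are in the right order. This gives the extension. Conversely, a course of unshareable credit is alone in its term in any plan for $C$, and deleting these $\sigma$ terms leaves a plan for $C^\circ$. ∎

## 5 Ordered partitions under an exchange property

This section is independent of credits. Fix an integer $\mu\ge1$, and let $\prec$ be a strict order on $X=[N]$, numbered so that $x\prec y$ implies $x<y$.

**Definition 3 (Exchange family and layout).** A family $\mathcal G$ of subsets of $X$, each of size at most $\mu$, is an *exchange family* if the following holds. Whenever $S\in\mathcal G$, $x\in S$, and $y\notin S$ is incomparable with every element of $S\setminus\{x\}$, the set $(S\setminus\{x\})\cup\{y\}$ is in $\mathcal G$.

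A *layout* of $J\subseteq X$ is a partition $(S_1,\dots,S_q)$ of $J$ into nonempty members of $\mathcal G$ such that $x\in S_i$, $y\in S_j$ and $x\prec y$ imply $i\le j$. The elements of $S_i$ have *position* $i$.

Comparable elements may thus share a position. In a layout of $X$, the elements of $S_i^+$ lie strictly after position $i$, and hence $S_i^+$ is an up-set. Likewise, $S_i^-$ is a down-set lying strictly before position $i$.

### 5.1 Swaps and cuts

Consider a layout $(S_1,\dots,S_q)$ of $X$. For $0\le s<t\le q+1$, put $X(s,t)=\bigcup_{s<i<t}S_i$. A *rearrangement* of the interval $(s,t)$ is a layout of $X$ of length $q$ that differs from the given one only at positions strictly between $s$ and $t$.

Call $x\in S_i$ and $y\in S_j$, with $i<j$, *swappable* if $x$ has no successor at a position $\le j$ and $y$ has no predecessor at a position $\ge i$.

**Lemma 2 (Swapping).** *Exchanging the positions of a swappable pair gives a layout.*

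*Proof.* The predecessors of $y$ lie before $i$, and its successors lie at $j$ or later. The predecessors of $x$ lie at $i$ or earlier, and its successors lie after $j$. So the exchange respects the order, and each moved element is incomparable with the other elements of its new part. Both new parts are in $\mathcal G$ by Definition 3. ∎

Say that position $u$ *governs* a down-set $\Lambda$ if every element of $\Lambda$ after position $u$ belongs to $S_u^+$.

**Observation 1.** *If $u$ does not govern $\Lambda$, then some element of $\Lambda$ after position $u$ has no predecessor at a position $\ge u$.*

Indeed, take the smallest element of $\Lambda\setminus S_u^+$ after position $u$. It has no predecessor in $S_u$, and a predecessor after $u$ would be a smaller element of the same kind.

**Lemma 3 (Two-sided cut).** *Let $J=X(s,t)$ and let $\Lambda$ be a down-set of $X$. Suppose that no element of $J\setminus\Lambda$ is swappable with a later element of $J\cap\Lambda$. If $u$ is the earliest position in $(s,t)$ that governs $\Lambda$, then $X(s,u)\setminus\Lambda\subseteq S_u^-$.*

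*Proof.* Otherwise let $x$ be the largest element of $X(s,u)\setminus(\Lambda\cup S_u^-)$, and let $i$ be its position. The element $x$ has no successor in $S_u$. By maximality it has none before $u$ either, since $\Lambda\cup S_u^-$ is a down-set.

Position $i$ does not govern $\Lambda$, so some $y\in\Lambda$ after $i$ has no predecessor at a position $\ge i$. In particular $y\notin S_u^+$. As $u$ governs $\Lambda$, the position of $y$ is at most $u$. Thus $y\in J\cap\Lambda$ and the pair $x,y$ is swappable, a contradiction. ∎

### 5.2 Polynomially many subproblems suffice

An *atom* is one of the sets $S^+$, $S^-$, ${\uparrow}S$, ${\downarrow}S$ with $|S|\le\mu$, a set $[k]$ with $0\le k\le N$, or the complement in $X$ of one of these. Let $\mathcal F_c$ consist of the sets expressible by unions and intersections with at most $c$ occurrences of atoms. For fixed $c$, this family has $(N+1)^{O(\mu)}$ members and can be listed in polynomial time.

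Define a value on $\mathcal F_{17}$ by $\mathrm{val}(\emptyset)=0$ and
$$\mathrm{val}(J)=\min\{\mathrm{val}(J_1)+1+\mathrm{val}(J_2)\}. \tag{1}$$
The minimum ranges over the partitions $(J_1,S,J_2)$ of $J$ with $J_1,J_2\in\mathcal F_{17}$ and $\emptyset\ne S\in\mathcal G$ in which no element of a later part precedes an element of an earlier part. The sets $J_1,J_2$ may be empty, and an empty minimum is $+\infty$. By concatenation, a finite value is the length of a layout of $J$. The following invariant shows that (1) reaches the optimum for $X$.

**Definition 4 (Certificate).** In a layout of $X$, a *certificate* for the interval $(s,t)$, with $J=X(s,t)$, is a tuple $(F,K,k,B)$ such that:

- **(C1)** $F\in\mathcal F_4$ is an up-set that contains $J$ and lies entirely after position $s$;
- **(C2)** $K\in\mathcal F_7$ is a down-set that contains $J$;
- **(C3)** $J\setminus[k]\subseteq B^-$, and every element of $K\cap[k]$ at a position $\ge t$ belongs to ${\uparrow}B$;
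- **(C4)** either $B=\emptyset$, or $t\le q$, $B=S_t$, and no rearrangement of $(s,t+1)$ increases the sum of the elements at position $t$.

If (C1) and (C2) hold and $K$ lies entirely before position $t$, then $(F,K,N,\emptyset)$ is a certificate, which we call *fresh*. Any certificate for $(s,t)$ remains one after a rearrangement of $(s,t)$.

The *mirror image* of a layout is obtained by reversing the order $\prec$, the numbering of $X$, and the positions. Mirroring preserves the exchange property, the families $\mathcal F_c$ and the recurrence (1).

**Lemma 4 (Certified intervals are solved).** *If an interval $(s,t)$ has a certificate in a layout of $X$ or in its mirror image, then $X(s,t)\in\mathcal F_{17}$ and $\mathrm{val}(X(s,t))\le t-s-1$.*

*Proof.* We use induction on $t-s$, over all layouts and both orientations. By symmetry, assume that $(F,K,k,B)$ is a certificate in the layout itself. Put $J=X(s,t)$. The case $J=\emptyset$ is immediate. If $\emptyset\neq J\subseteq B^-$, replace the certificate by the fresh one $(F,B^-,N,\emptyset)$. We may therefore assume that $J\setminus B^-\neq\emptyset$.

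By (C2) and (C3), the set
$$P=B^-\cup\big((K\cap[k])\setminus{\uparrow}B\big)\in\mathcal F_{10}$$
contains $J$ and lies entirely before position $t$. Hence $J=F\cap P\in\mathcal F_{14}$.

*The first cut.* Write $\Sigma S$ for the sum of the elements of $S$. Rearrange $(s,t)$ to maximize
$$(\Sigma S_{t-1},\ \Sigma S_{t-2},\ \dots,\ \Sigma S_{s+1})$$
lexicographically. By Lemma 2, no element of $J$ is then swappable with a later, smaller element of $J$.

Let $z=\max(J\setminus B^-)$, and let $\Lambda$ be the down-set $K\cap[z]$. By (C3) we have $z\le k$. By its choice, $z$ has no successor in $J\cup B$.

We claim that the position $i$ of $z$ governs $\Lambda$. If it does not, Observation 1 gives an element $y\in\Lambda$ after $i$ with no predecessor at a position $\ge i$, and necessarily $y<z$. If $y\in J$, then $z,y$ are swappable, which is impossible. Otherwise $y$ lies at a position $\ge t$, so $y\in{\uparrow}B$ by (C3). Then $B=S_t$, and $y\in B$ because $y$ has no predecessor in $S_t$. Swapping $z$ and $y$ now increases $\Sigma S_t$, contrary to (C4). This proves the claim.

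Let $u$ be the earliest position in $(s,t)$ that governs $\Lambda$. Since $J\subseteq K$, we have $J\setminus\Lambda=J\setminus[z]$. Lemma 3 therefore applies and gives
$$X(s,u)\setminus[z]\subseteq S_u^-. \tag{2}$$
Now $(F,K,z,S_u)$ is a certificate for $(s,u)$. Conditions (C1) and (C2) are inherited, (C3) follows from (2) and the choice of $u$, and (C4) follows from lexicographic maximality. By induction, $X(s,u)\in\mathcal F_{17}$ and
$$\mathrm{val}(X(s,u))\le u-s-1. \tag{3}$$

*The remainder.* Put $G=X(u,t)$. Its elements in $[z]$ belong to $S_u^+$, because $u$ governs $\Lambda$. Its other elements belong to $B^-$, by the choice of $z$. Thus
$$G\subseteq S_u^+\cup B^-. \tag{4}$$
The up-set
$$U=S_u^+\cup\big((F\setminus[z])\setminus{\downarrow}S_u\big)\in\mathcal F_7$$
contains $G$. By (C1) and (2), it lies entirely after position $u$. Hence $G=U\cap P\in\mathcal F_{17}$. In view of (1) and (3), it remains to prove that $\mathrm{val}(G)\le t-u-1$. We may assume $G\ne\emptyset$.

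*The second cut.* Rearrange $(u,t)$ to minimize the sum of the positions of the elements of $G\cap B^-$. No element of $G\setminus B^-$ is then swappable with a later element of $G\cap B^-$. Position $t-1$ governs the down-set $B^-$, which lies entirely before $t$. Let $v$ be the earliest position in $(u,t)$ that governs $B^-$. By this choice and Lemma 3,
$$X(v,t)\cap B^-\subseteq S_v^+,\qquad X(u,v)\setminus B^-\subseteq S_v^-. \tag{5}$$

For the interval $(u,v)$, consider the down-set
$$K'=S_v^-\cup(B^-\setminus{\uparrow}S_v)\in\mathcal F_3 .$$
By (5), it contains $X(u,v)$ and lies entirely before $v$. The up-set $U\in\mathcal F_7$ also contains $X(u,v)$, and it lies entirely after $u$. So $(K',U,N,\emptyset)$ is a fresh certificate for this interval in the mirror image.

For the interval $(v,t)$, consider the up-set
$$F'=S_v^+\cup\big(S_u^+\setminus(B^-\cup{\downarrow}S_v)\big)\in\mathcal F_4 .$$
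It contains $X(v,t)$, by (4) and the first inclusion in (5). It lies entirely after $v$, because an element of $S_u^+\setminus B^-$ at a position $\le v$ belongs to ${\downarrow}S_v$ by the second inclusion in (5). Conditions (C2) to (C4) pass from $(s,t)$ to $(v,t)$, since only positions inside $(s,t)$ have changed. So $(F',K,k,B)$ is a certificate for $(v,t)$.

Induction applies to both intervals, and (1) gives
$$\mathrm{val}(G)\le(v-u-1)+1+(t-v-1)=t-u-1. \qquad ∎$$

**Theorem 1 (Shortest layouts are polynomial).** *Fix $\mu$. Given a partial order on $X$ and an exchange family with a polynomial-time membership test, one can compute a shortest layout of $X$, or determine that none exists, in polynomial time.*

*Proof.* Evaluate (1) on $\mathcal F_{17}$ in order of increasing cardinality, storing a layout with each finite value. If $X$ has a layout of length $q$, then $(X,X,N,\emptyset)$ is a fresh certificate for $(0,q+1)$, and Lemma 4 gives $\mathrm{val}(X)\le q$. ∎

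## 6 Planning in a fixed credit system

### 6.1 Uniform systems are easy

The following is the theorem of OpenAI (2026) and Jansen (2026), combined with Lemma 1.

**Corollary 1.** *If $(W,\kappa)$ is uniform, then $\mathrm{TTD}(W,\kappa)$ is solvable in polynomial time.*

*Proof.* By Lemma 1, assume that all courses have shareable credit. Any $m$ of them fit in a term, and no $m+1$ do. Plans without empty terms are therefore the layouts for the family of antichains of size at most $m$. This is an exchange family, so Theorem 1 applies. ∎

### 6.2 A relaxation that restores exchange

In a mixed system, a heavy course cannot always replace a light one, and the exchange property fails. We recover it by cutting courses into unit pieces and grouping terms into blocks. Within a block, only courses comparable with another course of the block are required to fit as whole courses.

Assume that the system has a shareable credit, fix $\delta\in\{0,\dots,b-1\}$, and put
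$$e=b-1-\delta,\qquad \ell=\max\{\kappa-e,\ b\},\qquad \mu=\ell\kappa .$$
In Lemmas 5 to 7 the curriculum is conjunctive and mandatory, and all credits are at most $b$.

**Definition 5 (Pieces and blocks).** Replace each course $v$ by $w(v)$ mutually incomparable *pieces*. A piece of $u$ precedes a piece of $v$ exactly when $u\prec v$. The *core* of a set $S$ of pieces consists of the courses that have a piece in $S$ and are comparable with another course having a piece in $S$. The set $S$ is a *block* if $|S|\le\mu$ and its core, taken at full credit, can be scheduled in at most $\ell$ terms of capacity $\kappa$ in accordance with $\prec$.

**Lemma 5 (Relaxation).** *The blocks form an exchange family with a polynomial-time membership test. If the courses have a plan with $q\ell$ terms, then the pieces have a layout of length at most $q$.*

*Proof.* Removing a piece cannot enlarge the core. Neither can adding a piece that is incomparable with all those present. This gives the exchange property. A core has at most $\mu$ courses, so membership can be tested exhaustively. For the last claim, cut the plan into $q$ runs of $\ell$ terms, replace the courses by their pieces, and drop empty parts. ∎

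**Lemma 6 (Reassembling the courses).** *Let $(S_1,\dots,S_q)$ be a layout of the pieces. In polynomial time one can partition the courses into possibly empty sets $Y_1,\dots,Y_q$ such that $w(Y_t)\le\mu+b-1$ for all $t$ and the following holds. If $u\prec v$, $u\in Y_i$ and $v\in Y_j$, then $i\le j$, and if $i=j$ then both courses are in the core of $S_i$.*

*Proof.* Let $f(v)$ and $g(v)$ be the first and last positions of a piece of $v$. For $t=1,\dots,q$, scan the unassigned courses with $f(v)\le t$ in nondecreasing order of $g$. Add them to $Y_t$ until $w(Y_t)\ge\mu$ or none remains. The bound on $w(Y_t)$ is immediate.

Suppose that some course $v$ is still unassigned after step $t=g(v)$. Call a step $i\le t$ *saturated* if $w(Y_i)\ge\mu$ and all courses of $Y_i$ have $g\le t$. Step $i$ is saturated whenever it leaves unassigned a course with $f\le i$ and $g\le t$. In particular, step $t$ is saturated.

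Let $s$ be least such that steps $s,\dots,t$ are all saturated. Every course of $Y_s\cup\dots\cup Y_t\cup\{v\}$ has $g\le t$. It also has $f\ge s$, since otherwise step $s-1$ would be saturated. These courses have more than $(t-s+1)\mu$ pieces, all in $S_s\cup\dots\cup S_t$, which is impossible.

Every course $v$ is therefore assigned to an index between $f(v)$ and $g(v)$. If $u\prec v$, $u\in Y_i$ and $v\in Y_j$, then
$$i\le g(u)\le f(v)\le j .$$
When $i=j$, both courses have a piece in $S_i$, so both belong to its core. ∎

**Lemma 7 (Packing a block).** *Each set $Y_t$ can be scheduled in polynomial time, in accordance with $\prec$, in at most $\ell+e$ terms of capacity $\kappa+\delta$.*

*Proof.* The courses of $Y_t$ that are comparable with another course of $Y_t$ lie in the core of $S_t$. Schedule them in $\ell$ *initial* terms, some of which may be empty. Insert the other courses one at a time wherever they fit, opening a new term only when no existing term has room.

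Suppose that $e+1$ new terms are opened, and consider the moment just after the last of them receives its first course. Every other term holds at least $\kappa+\delta-b+1=\kappa-e$ credits. Moreover, any new term and any initial term together hold at least $\kappa+\delta+1=(\kappa-e)+b$ credits.

If $\ell=\kappa-e$, pair the last new term with an initial term. The total credit is then at least
$$(\ell+e)(\kappa-e)+b=\ell\kappa+b .$$
If $\ell=b$, then $e+1\le\ell$, so all new terms can be paired with distinct initial terms. The total is then at least
$$\ell(\kappa-e)+(e+1)b=\ell\kappa+b .$$
Both cases contradict $w(Y_t)\le\ell\kappa+b-1$. ∎

**Theorem 2 (Trading time against overload).** *Fix a credit system with a shareable credit, and fix $\delta\in\{0,\dots,b-1\}$. For every conjunctive, mandatory curriculum $C$ in this system, one can compute in polynomial time a plan with overload $\delta$ and length at most*
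$$\mathrm{ttd}(C)+(b-1-\delta)\left\lfloor\frac{\mathrm{ttd}(C)}{\max\{\kappa-b+1+\delta,\ b\}}\right\rfloor .$$

*Proof.* By Lemma 1, it suffices to treat curricula whose credits are all shareable. Enumerate all possible beginnings of a plan that have fewer than $\ell$ terms, including the empty beginning. There are polynomially many, since a term has at most $\kappa$ courses. For each, compute a shortest layout of the pieces of the remaining courses, using Theorem 1 and Lemma 5. Convert this layout into terms by Lemmas 6 and 7, and append them to the beginning. Return the shortest plan obtained.

Write $\mathrm{ttd}(C)=r+q\ell$ with $0\le r<\ell$. One of the beginnings consists of the first $r$ terms of an optimal plan. For this choice the layout has length at most $q$, so the resulting plan has at most $r+q(\ell+e)=\mathrm{ttd}(C)+eq$ terms. ∎

**Remark 1 (The role of fixed capacity).** The running time is $n^{O(\kappa^2)}$ for fixed $\kappa$, so the theorem is a complexity statement and does not provide a practical planner. Fixing $\kappa$ is necessary unless $\mathrm P=\mathrm{NP}$: for unit credits the algorithm is exact, and Proposition 2 applies when $\kappa$ is part of the input.

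## 7 Mixed credits make time hard

Throughout this section the system is mixed. The reductions use only *light* courses, of credit $a$, and *heavy* courses, of credit $b$. All courses are mandatory.

Each reduction has a *frame*, consisting of $T$ nonempty *layers* whose types are given by a word over $\{\mathsf L,\mathsf H\}$. Unless stated otherwise, every course of a layer requires all courses of the preceding layer. In a plan with at most $T$ terms, layer $t$ must occupy term $t$, and we give the term the type of its layer. Courses outside the frame are called *ordinary*.

### 7.1 Exact planning is hard on chains

**Theorem 3 (Every mixed system is hard).** *If $(W,\kappa)$ is mixed, then $\mathrm{TTD}(W,\kappa)$ is NP-complete, even when the prerequisite graph is a disjoint union of directed paths.*

*Proof.* We reduce from 3-Partition (Proposition 1). For each $s_i$, create an *item chain* of $s_i$ light courses followed by $s_i$ heavy courses. The frame has word $(\mathsf L^D\mathsf H^D)^g$, so $T=2gD$.

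Put $r=1+\lfloor(\kappa-b)/a\rfloor\ge2$. A term that contains a heavy course has at most $r$ courses. Here the frame consists of $r-1$ disjoint chains of length $T$, whose $t$-th courses form layer $t$. This still forces layer $t$ into term $t$. We choose the layers so that plans of length $T$ correspond exactly to schedules of the item chains with one light course in each $\mathsf L$-term and one heavy course in each $\mathsf H$-term.

*Case $rb>\kappa$.* Since $b+(r-1)a\le\kappa$, some $j\in[r-1]$ satisfies
$$jb+(r-j)a\le\kappa<(j+1)b+(r-j-1)a .$$
Give an $\mathsf L$-layer $j$ heavy courses and an $\mathsf H$-layer $j-1$ heavy courses, the others being light. An $\mathsf L$-term can take one more light course, but it can take neither a heavy course nor two more courses. An $\mathsf H$-term can take a heavy course, and then nothing else. The $gD$ heavy item courses must therefore fill the $gD$ terms of type $\mathsf H$, and the light item courses occupy the $\mathsf L$-terms, one each.

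*Case $rb\le\kappa$.* Here $r<m$. Make the $\mathsf L$-layers entirely light and the $\mathsf H$-layers entirely heavy. Add $m-r$ *filler chains*, each consisting of $gD$ light courses. An $\mathsf H$-term takes at most one ordinary course, and an $\mathsf L$-term takes at most $m-r+1$. There are exactly $gD+(m-r+1)gD$ ordinary courses, so all these bounds are attained.

Each $\mathsf L$-term thus has $m>r$ courses, none of which can be heavy. The heavy item courses fill the $\mathsf H$-terms. Each filler chain then has one course in every $\mathsf L$-term, which leaves exactly one place there for an item course.

In both cases, every placement of the stated form respects the capacity, so the correspondence holds.

Consider such a schedule of the item chains. After each period of $2D$ terms, equally many light and heavy item courses have been taken. Each chain has contributed at least as many light courses as heavy ones, with equality only if it is untouched or finished. Hence each period starts and finishes a set of chains whose $s_i$ sum to $D$. Conversely, a partition into groups of sum $D$ gives such a schedule, with one period for each group. ∎

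### 7.2 The overload cannot be reduced

**Theorem 4 (Smaller overloads leave time hard).** *Let $(W,\kappa)$ be mixed, with $1\in W$. Given a conjunctive, mandatory curriculum $C$ in this system and an integer $T$, it is NP-hard to distinguish the case $\mathrm{ttd}(C)\le T$ from the case in which every plan with overload $b-2$ has more than $T$ terms.*

*Proof.* Take an instance of Proposition 2 with $h$ arcs and $c$ machines, where we may assume that $c$ is at most the number of jobs. Make each job a heavy course. Replace each arc by a directed path with $c$ new one-credit courses in its interior. The frame has word
$$\mathsf H^c\,\mathsf L^{ch}\,\mathsf H^c\,\mathsf L^{ch}\,\mathsf H^c ,$$
and $T$ is the length of this word. An $\mathsf L$-layer has $\kappa-1$ one-credit courses, and an $\mathsf H$-layer has $\kappa-b\ge1$ of them.

Suppose the jobs have a three-step schedule. Put the jobs of step $i$ in the $i$-th run of $\mathsf H$-terms, one per term. In the following run of $\mathsf L$-terms, take the interiors of the paths leaving these jobs, one course per term. This gives a plan of length $T$ without overload.

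Conversely, consider a plan with at most $T$ terms and overload $b-2$. An $\mathsf L$-term has room for $b-1$ ordinary credits, and an $\mathsf H$-term has room for $2b-2$. So the jobs lie in $\mathsf H$-terms, at most $c$ in each run. The endpoints of an arc are more than $c$ terms apart, and hence lie in different runs, in the right order. The three runs give a three-step schedule. ∎

### 7.3 The approximation error has the right order

The *residual* of a layer is $\kappa$ minus its total credit.

**Lemma 8 (Two layers).** *Every mixed system has nonempty layers of light and heavy courses whose residuals satisfy $a\le\rho_{\mathsf L}<b\le\rho_{\mathsf H}<a+b$, and for which $p=\lfloor\rho_{\mathsf L}/a\rfloor$ satisfies $pa>b/4$.*

*Proof.* For $\mathsf H$, take $\lfloor(\kappa-b)/a\rfloor\ge1$ light courses. If $b\ge2a$, obtain $\mathsf L$ by adding one light course. Then $b-a\le\rho_{\mathsf L}<b$, so $\rho_{\mathsf L}\ge a$ and $pa>\rho_{\mathsf L}/2\ge b/4$.

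If $b<2a$, use $ma\le\kappa<mb$ to choose $j\in\{0,\dots,m-1\}$ with
$$jb+(m-j)a\le\kappa<(j+1)b+(m-j-1)a .$$
Let $\mathsf L$ have $j$ heavy and $m-1-j$ light courses. It is nonempty because $m\ge2$. Its residual lies in $[a,b)$, and $pa\ge a>b/2$. ∎

**Theorem 5 (A gap of order $b/\kappa$).** *Assume Hypothesis H. There is a constant $\gamma>0$ such that, in every mixed system, no polynomial-time algorithm approximates the time to degree of conjunctive, mandatory curricula within the ratio $1+\gamma b/\kappa$.*

*Proof.* Take $\varepsilon$ from Hypothesis H and $d,\beta,\beta'$ from Proposition 3. Put $\gamma=(\beta-\beta')/(101d)$, which does not depend on the system.

*Construction.* Consider a hypergraph with $N$ vertices and $E$ hyperedges as in Proposition 3, and use the layers of Lemma 8. Create $Ep$ ordinary light courses for each vertex. For each hyperedge, create $N$ ordinary heavy courses, each requiring all light courses of the vertices of that hyperedge. With $k=\lceil\beta E\rceil$, the frame has word
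$$\mathsf L^{NE/2}\,\mathsf H^{kN}\,\mathsf L^{NE/2}\,\mathsf H^{(E-k)N},$$
of length $T=2NE$.

*Completeness.* Suppose some $N/2$ vertices contain $k$ hyperedges. Take the courses of these vertices in the first run, $p$ per term, and the courses of these hyperedges in the second run, one per term. The remaining vertices and hyperedges fit in the last two runs in the same way. Hence $\mathrm{ttd}\le T$.

*Soundness.* Suppose that no $N/2$ vertices contain more than $\beta'E$ hyperedges, and that some plan has $T'\le(1+\gamma b/\kappa)T$ terms. Call a term *regular* if it contains a whole layer, and give it the type of that layer.

Different layers use different terms, and a layer that is split uses at least two. If $R$ terms are regular, then $R+2(T-R)\le T'$. So at most $2(T'-T)$ terms are irregular, and together they hold at most $2\gamma Tb$ credits.

A regular $\mathsf L$-term holds no ordinary heavy course and at most $p$ ordinary light courses. A regular $\mathsf H$-term holds at most one ordinary heavy course, and if it holds one it has no other ordinary course. There are $NE$ ordinary heavy courses, of which at most $2\gamma T$ lie in irregular terms, and there are at most $NE$ regular $\mathsf H$-terms. Hence at most $2\gamma T$ regular $\mathsf H$-terms lack an ordinary heavy course. Each of these has room for fewer than $2b$ ordinary credits.

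The ordinary light courses outside regular $\mathsf L$-terms therefore have total credit at most $6\gamma Tb$. Since $b<4pa$, there are at most $48\gamma NEp$ of them.

Let $\theta$ be the first term that contains a frame course of the third run. Let $Z$ be the set of vertices whose courses are all taken before $\theta$. At most $NE/2$ regular $\mathsf L$-terms precede $\theta$, so
$$|Z|\le(\tfrac12+48\gamma)N .$$
At most $(E-k)N+2\gamma T$ ordinary heavy courses are taken in term $\theta$ or later. At least $(k-4\gamma E)N$ are therefore taken earlier, and it follows that $Z$ contains at least $(\beta-4\gamma)E$ hyperedges.

If $|Z|>N/2$, delete from $Z$ its $|Z|-N/2$ vertices of smallest degree. The average degree over $Z$ is at most $2dE/N$, so this removes at most $96\gamma dE$ hyperedges. In either case we obtain at most $N/2$ vertices that contain at least
$$(\beta-100\gamma d)E>\beta'E$$
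hyperedges, a contradiction. Hence $\mathrm{ttd}>(1+\gamma b/\kappa)T$.

An algorithm with the stated ratio would distinguish the two cases. Combined with Proposition 3, it would decide SAT in randomized time $2^{O(\nu^\varepsilon)}$. ∎

## 8 The classification

It remains to consider disjunction and electives. The covering reductions that Turaev et al. (2026) use for load also apply to time once the capacity is finite.

**Proposition 4 (Choice makes time hard at every fixed capacity).** *In every credit system, deciding whether $\mathrm{ttd}(C)\le T$ is NP-complete for mandatory curricula with clauses of size at most two. It is also NP-complete for prerequisite-free curricula with overlapping requirement groups.*

*Proof.* We reduce from Vertex Cover, which is NP-complete (Garey and Johnson, 1979). Take a graph with $h$ edges and minimum cover size $\tau$. All courses have credit $a$, and each vertex is a course without prerequisites. For the first claim, give each edge $uv$ a mandatory course with prerequisite $u\vee v$. For the second, require instead $a$ credits from $\{u,v\}$. The fewest courses that a plan can take is $\lambda=h+\tau$ in the first case and $\lambda=\tau$ in the second.

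Now form $m$ disjoint copies of this curriculum. A plan takes at least $m\lambda$ courses, at most $m$ per term. Taking one course from each copy in every term achieves length $\lambda$. So the time to degree is exactly $\lambda$. ∎

**Theorem 6 (Classification of fixed credit systems).** *For every fixed credit system, deciding time to degree has the following complexity.*

| curricula | uniform system | mixed system |
|---|---|---|
| conjunctive and mandatory | polynomial | NP-complete, even on chains |
| mandatory, with disjunction | NP-complete | NP-complete |
| prerequisite-free, with overlapping electives | NP-complete | NP-complete |

*For conjunctive, mandatory curricula in a mixed system, the following also hold.*

1. *The ratio $1+(b-1)/\max\{\kappa-b+1,b\}<1+2b/\kappa$ is achievable in polynomial time. Under Hypothesis H, the ratio $1+\gamma b/\kappa$ is not, where $\gamma>0$ is independent of the system.*
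2. *A plan with at most $\mathrm{ttd}(C)$ terms and overload $b-1$ is computable in polynomial time. If $1\in W$, no smaller overload has this property unless $\mathrm P=\mathrm{NP}$.*

*Proof.* The first row is Corollary 1 together with Theorem 3, and the other rows are Proposition 4. Statement 1 follows from Theorem 5 and from Theorem 2 with $\delta=0$, using $\max\{\kappa-b+1,b\}\ge(\kappa+1)/2$. Statement 2 follows from Theorem 4 and from Theorem 2 with $\delta=b-1$. ∎

**Remark 2 (Some familiar systems).** Consider conjunctive, mandatory curricula with a ceiling of eighteen credits. The credit sets $\{3\}$ and $\{5,6\}$ are uniform. The sets $\{3,4\}$ and $\{1,2,3,4\}$ are mixed, so they are NP-complete and admit the ratio $6/5$. For $\{1,2,3,4\}$, a polynomial-time planner that may use twenty-one credits per term can always match the best eighteen-credit plan. With twenty credits it cannot, unless $\mathrm P=\mathrm{NP}$.

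## 9 Conclusion

In a fixed credit system, the complexity of conjunctive, mandatory degree planning depends on one arithmetic condition. If the ceiling only limits the number of shareable courses in a term, the problem is polynomial (Corollary 1). Otherwise it is NP-complete on chains (Theorem 3), and under Hypothesis H its best polynomial-time ratio is $1+\Theta(b/\kappa)$ (Theorems 2 and 5). Disjunction and overlapping electives make time hard on both sides of this boundary (Proposition 4). These results refine the bounded-capacity entry for time in the theorem of Turaev et al. (2026) into a classification of all fixed systems.

Three questions remain open here. The constants in the two approximation bounds do not match. The approximation lower bound rests on Hypothesis H rather than on $\mathrm P\ne\mathrm{NP}$. Finally, the overload $b-1$ is proved optimal only for systems with one-credit courses.
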